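# Learning a power law beyond the Gibbs–type framework

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unlike Gibbs–type priors, hierarchical processes let the probability of discovering a new species depend on the observed frequencies. We ask whether this dependence allows a prior to adapt to the tail of the population. A prior is said to learn the index $\gamma\in(0,1)$ if its estimate of the discovery probability is ratio–consistent for every power–law population of that index. We prove that a Gibbs–type prior learns at most one index, whatever its weights. The same holds for every homogeneous normalized random measure with self–decomposable total mass, although such priors generally do use the frequencies. It also holds for hierarchies of Pitman–Yor processes, or of normalized generalized gamma processes, of any depth. In contrast, we exhibit a hierarchy of two self–decomposable normalized random measures, with no random hyperparameters, that learns every index. The positive result rests on a finite–sample inequality, valid for all discrete species sampling priors, that bounds the distance from the Good–Turing estimator in terms of the marginal likelihood.

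*Keywords:* Bayesian nonparametrics; discovery probability; Gibbs–type prior; Good–Turing estimator; hierarchical process; normalized random measure; regular variation

## 1 Introduction

Discrete nonparametric priors are often classified by the information they use to predict a new species. Consider the model

$$X_i\mid\tilde p\overset{\text{iid}}{\sim}\tilde p,\qquad \tilde p=\sum_{j\ge1}\tilde p_j\,\delta_{Z_j},\tag{1}$$

where the $Z_j$ are iid from a non–atomic $P_0$ and independent of the weights. Suppose that $\boldsymbol X^{(n)}=(X_1,\dots,X_n)$ contains $K_n=k$ species, with frequencies $n_1,\dots,n_k$, and set

$$\hat D_n=\mathbb P[X_{n+1}=\text{“new”}\mid\boldsymbol X^{(n)}].$$

Gibbs–type priors are those for which $\hat D_n$ is a function of $(n,k)$ alone (Gnedin & Pitman, 2005; De Blasi *et al.*, 2015). Camerlenghi *et al.* (2018) remove this restriction by means of hierarchies of normalized random measures with independent increments (NRMIs) and of Pitman–Yor processes, under which $\hat D_n$ involves all the frequencies.

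We ask what is gained by doing so. Power laws give a natural test. For a population of index $\gamma$, the true discovery probability is asymptotic to $\gamma K_n/n$. The estimator of Good (1953) recovers it from the frequencies without knowledge of $\gamma$, whereas a Pitman–Yor prior with discount $\sigma$ gives approximately $\sigma K_n/n$. Can a prior that uses the frequencies be right for more than one $\gamma$, and does a hierarchy help?

Using the frequencies turns out not to be enough. Gibbs–type priors, self–decomposable NRMIs and the customary hierarchies are each right for at most one index. Nonetheless, a hierarchy of two self–decomposable NRMIs can be right for all indices at once, so two levels achieve what no single level of the same class can.

The closest earlier results are of three kinds.

* Favaro *et al.* (2016) and Arbel *et al.* (2017) relate Gibbs–type estimators to smoothed Good–Turing estimators when the data are generated by the prior. Recent limit theory for hierarchical Pitman–Yor processes, such as Feng & Paguyo (2026) and Yao (2026), is also developed under the model.
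* De Blasi *et al.* (2013) and Zhang & Hu (2022) study frequentist weak consistency of Gibbs–type priors and NRMIs. This concerns the limit of $\hat D_n$ and does not control its relative error.
* For the Pitman–Yor process, the index can be recovered by estimating $\sigma$ or assigning it a prior (Franssen & van der Vaart, 2022; Balocchi *et al.*, 2022). Our question is what the hierarchical structure achieves by itself, so all parameters are kept fixed.

Section 2 sets out the priors and the populations. Section 3 gives a prior mass condition for learning an index. Sections 4 and 5 treat single–level and hierarchical priors, respectively. All proofs are collected in the Appendix.

## 2 Normalized random measures and power–law populations

Let $M_r$ be the number of species with frequency $r$ in $\boldsymbol X^{(n)}$. We call $(M_r)_{r\ge1}$ the *spectrum* of the sample, and write $Q_n$ for the probability that (1) assigns to the observed spectrum. Thus $Q_n$ is the exchangeable partition probability function (EPPF) multiplied by $n!/(\prod_jn_j!\prod_rM_r!)$.

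### 2.1 Priors and random partitions

Let $\rho$ be a Lévy density on $(0,\infty)$ with $\int\min\{1,s\}\rho(s)\,\mathrm ds<\infty$ and $\int\rho(s)\,\mathrm ds=\infty$. We denote by $\mathrm{NRMI}(\rho;P_0)$ the law of the normalized completely random measure with intensity $\rho(s)\,\mathrm ds\,P_0(\mathrm dx)$ and no drift (Regazzini *et al.*, 2003). The total mass parameter is absorbed into $\rho$. Put

$$\psi(u)=\int_0^\infty(1-\mathrm e^{-us})\rho(s)\,\mathrm ds,\qquad \lambda_r(u)=\int_0^\infty\frac{(us)^r}{r!}\,\mathrm e^{-us}\rho(s)\,\mathrm ds,$$

so that

$$\sum_{r\ge1}\lambda_r(u)\{1-(1-z)^r\}=\psi(uz),\qquad 0\le z\le1.\tag{2}$$

In particular, $f_u(r)=\lambda_r(u)/\psi(u)$ is a probability distribution on the positive integers. The EPPF of an NRMI is (James *et al.*, 2009)

$$\Phi(n_1,\dots,n_k)=\frac1{\Gamma(n)}\int_0^\infty\mathrm e^{-\psi(u)}\prod_{j=1}^kn_j!\,\lambda_{n_j}(u)\,\frac{\mathrm du}u.\tag{3}$$

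A hierarchical NRMI is defined by

$$\tilde p\mid\tilde p_0\sim\mathrm{NRMI}(\rho;\tilde p_0),\qquad\tilde p_0\sim\mathrm{NRMI}(\rho_0;P_0).\tag{4}$$

A subscript $0$ marks quantities associated with the root $\tilde p_0$. The lower level groups the observations into tables, and the root groups the tables into species. By Theorem 1 of Camerlenghi *et al.* (2018), the EPPF of (4) is

$$\sum_{\boldsymbol\ell}\Phi_0(\ell_1,\dots,\ell_k)\sum_{\boldsymbol q}\Phi(\boldsymbol q_1,\dots,\boldsymbol q_k)\prod_{j=1}^k\frac1{\ell_j!}\binom{n_j}{q_{j,1},\dots,q_{j,\ell_j}},$$

where $1\le\ell_j\le n_j$ and $\boldsymbol q_j$ ranges over the compositions of $n_j$ into $\ell_j$ parts. Substituting (3) at both levels, with $|\boldsymbol\ell|=\sum_j\ell_j$, gives

$$Q_n=\frac n{\prod_rM_r!}\iint\mathrm e^{-\psi_0(w)}\sum_{\boldsymbol\ell}\frac{\mathrm e^{-\psi(u)}\psi(u)^{|\boldsymbol\ell|}}{\Gamma(|\boldsymbol\ell|)}\prod_{j=1}^k\lambda_{0,\ell_j}(w)\,f_u^{*\ell_j}(n_j)\,\frac{\mathrm du}u\frac{\mathrm dw}w.\tag{5}$$

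### 2.2 Populations and discovery probabilities

A *population of index* $\gamma\in(0,1)$ is a probability vector $(p_j)_{j\ge1}$ such that $N(x)=\sharp\{j:p_j\ge x\}$ is regularly varying at zero with exponent $-\gamma$. We write $\mathsf P$ and $\mathsf E$ for iid sampling from the population, and keep $\mathbb P$ and $\mathbb E$ for the model (1). By Karlin (1967) and Gnedin *et al.* (2007), $\mathsf P$–almost surely

$$K_n\sim\mathsf EK_n\sim\Gamma(1-\gamma)N(1/n),\qquad\frac{M_r}{K_n}\to\pi_\gamma(r):=\frac{\gamma(1-\gamma)_{r-1}}{r!}\quad(r\ge1).\tag{6}$$

The probability of a discovery after $m$ further draws, and its Bayes estimator, are

$$D_{n,m}=\sum_{j\text{ unseen}}p_j(1-p_j)^m,\qquad\hat D_{n,m}=\mathbb E\Big[\sum_{j\text{ unseen}}\tilde p_j(1-\tilde p_j)^m\,\Big|\,\boldsymbol X^{(n)}\Big].$$

We drop the index $m$ when $m=0$. If $m/n\to t\in[0,\infty)$, then

$$nD_{n,m}/K_n\to\gamma(1+t)^{\gamma-1}\qquad\mathsf P\text{–almost surely}.\tag{7}$$

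See Ohannessian & Dahleh (2012) for $m=0$. A proof of (7) is included in Appendix A.1.

**Definition 1.** A prior *learns the index* $\gamma$ if $\hat D_n/D_n\to1$ in $\mathsf P$–probability for every population of index $\gamma$.

By (7), this is equivalent to $n\hat D_n/K_n\to\gamma$ in probability for every such population.

## 3 A prior mass condition

Our first result shows that a posterior can depart from the Good–Turing estimator $M_1/n$ by an amount of order $K_n/n$ only if $\log(n/Q_n)$ is at least of order $K_n$.

**Theorem 1.** *Consider any prior of the form* (1).

(i) *Let $\tilde D_n=\sum_{j\text{ unseen}}\tilde p_j$ and $J_n=\log(6\sqrt n/Q_n)$. There is an absolute constant $C$ such that, for every sample with $Q_n>0$,*

$$\mathbb E\big[\,|n\tilde D_n-M_1|\ \big|\ \boldsymbol X^{(n)}\big]\le C\big(\sqrt{K_nJ_n}+J_n\big).$$

(ii) *Suppose that the data come from a population of index $\gamma$ and that, almost surely,*

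$$\log(1/Q_n)=o(K_n).\tag{8}$$

*If $m/n\to t\in[0,\infty)$, then almost surely*

$$\frac{\hat D_{n,m}}{D_{n,m}}\to1,\qquad\frac{\mathbb E[K_{n+m}-K_n\mid\boldsymbol X^{(n)}]}{K_n}\to(1+t)^\gamma-1.$$

By (6), the last limit is also that of the realized ratio $(K_{n+m}-K_n)/K_n$. Condition (8) plays the part of the Kullback–Leibler support condition of Schwartz (1965). The proof divides a distribution–free exponential bound by the probability of the spectrum, a device taken from the analysis of profile maximum likelihood in Acharya *et al.* (2017). The use of linear statistics of the spectrum for $t>0$ follows the literature on unseen species, for which see Orlitsky *et al.* (2016).

## 4 Priors with a single level

### 4.1 Gibbs–type priors

A Gibbs–type prior with parameter $\sigma<1$ has EPPF $V_{n,k}\prod_j(1-\sigma)_{n_j-1}$, where $V_{1,1}=1$ and $V_{n,k}=V_{n+1,k+1}+(n-k\sigma)V_{n+1,k}$. Since $\log K_n/\log n\to\gamma$, the pair $(n,K_n)$ carries enough information to identify the index. No choice of the weights exploits it.

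**Theorem 2.** *If a Gibbs–type prior with parameter $\sigma$ learns the index $\gamma$, then $\gamma=\sigma$.*

### 4.2 NRMIs

Outside the generalized gamma family, NRMIs are not of Gibbs type (Lijoi *et al.*, 2008), so their discovery probabilities depend on the frequencies. We call an NRMI *self–decomposable* if $s\mapsto s\rho(s)$ is non–increasing, which is equivalent to self–decomposability of the total mass. This class contains the Dirichlet, normalized stable, normalized generalized gamma and generalized Dirichlet processes. It requires no regular variation of $\rho$.

**Theorem 3.** *Let $\tilde p\sim\mathrm{NRMI}(\rho;P_0)$.*

(i) *If $\tilde p$ is self–decomposable and learns the index $\gamma$, then*

$$\gamma=\limsup_{u\to\infty}\frac{\log\psi(u)}{\log u}.$$

(ii) *For arbitrary $\rho$, if* (8) *holds along one data sequence satisfying* (6), *then $u\psi'(u)/\psi(u)\to\gamma$ as $u\to\infty$.*

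Hence the only index that a self–decomposable NRMI can learn is its own Blumenthal–Getoor index.

## 5 Hierarchical processes

### 5.1 Hierarchies of Pitman–Yor and generalized gamma processes

Consider $d$ levels, where level $1$ generates the data, level $i+1$ is the base measure of level $i$, and level $d$ has base measure $P_0$. Each level is one of the following:

* a Pitman–Yor process with $\sigma_i\in[0,1)$ and $\theta_i>-\sigma_i$;
* a normalized generalized gamma process with Lévy density $\sigma_is^{-1-\sigma_i}\mathrm e^{-\beta_is}/\Gamma(1-\sigma_i)$, where $\sigma_i\in(0,1)$ and $\beta_i\ge0$.

Set $\bar\sigma=\sigma_1\cdots\sigma_d$.

**Theorem 4.** (i) *If all levels are Pitman–Yor processes, then $|n\hat D_n-\bar\sigma K_n|$ is bounded uniformly over all samples.*

(ii) *Suppose that the levels are of either kind and $\bar\sigma>0$. For every population of index $\gamma$, one has $\liminf n\hat D_n/K_n\ge\bar\sigma$ almost surely. If $\gamma\ge\bar\sigma$, then $n\hat D_n/K_n\to\bar\sigma$ in probability.*

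*In both cases the prior learns $\gamma\in(0,1)$ if and only if $\gamma=\bar\sigma$.*

Part (i) is an elementary consequence of the prediction rule. It covers the hierarchical Dirichlet, stable and Pitman–Yor processes of Camerlenghi *et al.* (2018). With fixed parameters, the frequencies affect their discovery probabilities only by $O(1/n)$.

### 5.2 A hierarchy of NRMIs that learns every index

Define

$$\rho(s)=\frac1s\exp\big\{A\big(\log(1/s)\big)\big\},\qquad A(x)=\int_0^x\cos^2\!\big(\sqrt{\max\{y,0\}}\big)\,\mathrm dy.\tag{9}$$

Then $s\rho(s)$ is non–increasing, $\rho(s)=s^{-2}$ for $s\ge1$, and $\rho(s)=s^{-3/2+o(1)}$ as $s\to0$. The local index $A'$ sweeps the interval $[0,1]$ more and more slowly. The idea of a Lévy measure that imitates different laws at different scales goes back to Doeblin's universal laws (Feller, 1971, Section XVII.9).

**Theorem 5.** *Let $\tilde p$ be the hierarchical NRMI* (4) *with $\rho$ as in* (9). *Suppose that $\psi_0$ is regularly varying at infinity with exponent $\sigma_0\in(0,1]$, and that $\inf_{s>0}(1+s)^B\rho_0(s)>0$ for some $B$. Then* (8) *holds almost surely for every population of every index $\gamma\in(0,\sigma_0)$. Consequently the conclusions of* Theorem 1(ii) *hold, and the prior learns all these indices.*

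**Example 1.** If the root is a normalized $\sigma_0$–stable process, the hierarchy learns every $\gamma<\sigma_0$.

**Example 2.** Let $\rho_0(s)=s^{-2}\{\log(\mathrm e^2+1/s)\}^{-2}$. Then $s\rho_0(s)$ is non–increasing and $\psi_0(w)\sim w/\log w$, so Theorem 5 applies with $\sigma_0=1$.

Theorem 3 and Example 2 together separate one level from two.

**Corollary 1.** *No self–decomposable NRMI learns two indices, while a hierarchy of two self–decomposable NRMIs learns every index in $(0,1)$. Moreover, let $B_n$ be the Bayes factor of this hierarchy against any fixed $\mathrm{NRMI}(\rho';P_0)$. For all indices $\gamma$ with at most one exception, and for every population of index $\gamma$,*

$$\limsup_{n\to\infty}K_n^{-1}\log B_n>0\qquad\text{almost surely}.$$

**Remark 1.** The mechanism can be read from (3) and (5). Under an NRMI, the spectrum of the rare species is governed by the shape of $\rho$ near $1/u$. The scale $u$ is tied to the data by $\psi(u)\approx K_n$, so the shape cannot be chosen. In a hierarchy, $\psi(u)$ matches the number of *tables*, which is latent. One abundant species can absorb a large surplus of tables at a cost of only $\mathrm e^{-o(K_n)}$. This frees $\log u$ over a window of length proportional to $\log n$, which contains scales where $\rho$ has the shape the data require.

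## 6 Concluding remarks

Dependence on the frequencies does not by itself give adaptation to the tail of the population, and the customary hierarchies have none when their parameters are fixed. The class of hierarchical NRMIs is nevertheless more adaptive than the single–level classes considered here, because the latent number of tables selects a scale of the lower Lévy density.

The oscillation in (9) is very slow, and Theorem 5 gives no rate. It establishes a structural property and is not meant to replace a hyperprior on the discount at moderate sample sizes. We do not know whether self–decomposability can be dropped from Theorem 3(i), and we have not characterized all hierarchies that learn an interval of indices.

## A Appendix

Throughout, $k=K_n$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $G_r$ is a $\mathrm{Ga}(r,1)$ random variable.

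### A.1 Proof of Theorem 1

Let $N_x$ be Poisson with mean $x$, and let $\varepsilon\in(0,1]$. Suppose that $0\le g(x)\le x$, that $b$ is a finitely supported function on the non–negative integers with $b(0)=0$, and that

$$|\mathrm e^{-x}g(x)-E\,b(N_x)|\le\varepsilon(1-\mathrm e^{-x}),\qquad0\le x\le n.\tag{10}$$

For either choice of sign, put

$$Y=\pm\{g(x)\mathbb 1(N_x=0)-b(N_x)\}-2\varepsilon\,\mathbb 1(N_x>0).$$

Then $EY\le-\varepsilon(1-\mathrm e^{-x})$. Since $x^2\mathrm e^{-x/2}\le C(1-\mathrm e^{-x})$, we also have $E[Y^2\mathrm e^{|Y|/2}]\le C_b(1-\mathrm e^{-x})$, for a constant $C_b\ge2$ depending only on $\max|b|$. Take $\eta=\varepsilon/C_b$. The inequality $\mathrm e^{y}\le1+y+y^2\mathrm e^{|y|}$ gives $E\,\mathrm e^{\eta Y}\le1$.

For a probability vector $(p_j)$ and species counts $(N_j)$, define

$$S=\sum_{j:N_j=0}g(np_j)-\sum_rb(r)M_r.$$

If the $N_j$ are independent Poisson variables with means $np_j$, independence and Fatou's lemma yield $E\exp\{\eta(|S|-2\varepsilon k)\}\le2$. Conditioning on $\sum_jN_j=n$, an event of probability at least $1/(3\sqrt n)$, produces a sample of size $n$. For such a sample, therefore,

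$$E\exp\{\eta(|S|-2\varepsilon k)\}\le6\sqrt n.\tag{11}$$

Integrate (11) over the prior and restrict the expectation to the event that the spectrum equals the observed one. Under (1), the posterior law of $S$ depends on the data only through the spectrum. Jensen's inequality then gives

$$\mathbb E[\,|S|\mid\boldsymbol X^{(n)}]\le2\varepsilon k+C_bJ_n/\varepsilon.\tag{12}$$

For (i), take $g(x)=x$ and $b=\mathbb 1_{\{1\}}$, which satisfy (10) for every $\varepsilon$. Then choose $\varepsilon=\min\{1,\sqrt{J_n/k}\}$.

For (ii), take $g(x)=x(1-x/n)^m$. The functions $\mathrm e^{-x/2}q(x)$, with $q$ a polynomial, are dense in $C_0[0,\infty)$. Hence there is a polynomial $q$ with

$$\sup_{x\ge0}\,(1+x)\mathrm e^{-x}|\mathrm e^{-tx}-q(x)|\le\varepsilon/2.$$

Define $b$ by $E\,b(N_x)=x\mathrm e^{-x}q(x)$. Since $x/(1-\mathrm e^{-x})\le1+x$ and $(1-x/n)^m\to\mathrm e^{-tx}$ locally uniformly, (10) holds for large $n$.

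Let $\nu_\gamma(\mathrm dx)=\gamma x^{-1-\gamma}\mathrm dx/\Gamma(1-\gamma)$, so that $\int(1-\mathrm e^{-x})\nu_\gamma(\mathrm dx)=1$. By (6),

$$\frac1k\sum_rb(r)M_r\to\sum_rb(r)\pi_\gamma(r)=\int E\,b(N_x)\,\nu_\gamma(\mathrm dx).$$

This limit is within $\varepsilon$ of $\int x\mathrm e^{-(1+t)x}\nu_\gamma(\mathrm dx)=\gamma(1+t)^{\gamma-1}$.

Applying (11) to the true population, Markov's inequality and the Borel–Cantelli lemma give $|S|\le2\varepsilon k+O(\log n)$ almost surely. This proves (7). Under (8) we have $J_n=o(k)$, so (12) gives $n\hat D_{n,m}/k\to\gamma(1+t)^{\gamma-1}$. This holds for all $t$ on the single event where (6) and (8) hold. Finally,

$$\mathbb E[K_{n+m}-K_n\mid\boldsymbol X^{(n)}]=\sum_{i=0}^{m-1}\hat D_{n,i}$$

and $\hat D_{n,i}\le\hat D_n$, so the last assertion follows by dominated convergence. □

### A.2 Proof of Theorem 2

Learning $\gamma$ requires $V_{n,k}>0$ for pairs with both $k$ and $n-k$ arbitrarily large. By the recursion, all the weights are then positive. Write $d(n,k)=V_{n+1,k+1}/V_{n,k}$.

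Let $R$ have the posterior law of the unseen mass after $n$ draws with $k$ species, so that $d(n,k)=ER$. Conditioning on the next draw being old, or new, gives

$$d(n+1,k)=\frac{E[R(1-R)]}{E[1-R]}\le ER\le\frac{ER^2}{ER}=d(n+1,k+1)+(1-\sigma)\frac{V_{n+2,k+1}}{V_{n+1,k+1}}.$$

The last ratio is at most $1/\{n+1-(k+1)\sigma\}$. Hence

$$n\,d(n,k')\ge n\,d(n,k)-C(k'-k),\qquad k\le k'\le n/2.\tag{13}$$

For each $\varepsilon\in(0,1)$ there are populations of index $\gamma$ with $K_n\sim(1\pm\varepsilon)n^\gamma$. There are therefore integers $k_n^\pm\sim(1\pm\varepsilon)n^\gamma$ such that $n\,d(n,k_n^\pm)\sim\gamma k_n^\pm$. Put $k_n=\lfloor n^\gamma\rfloor$. Applying (13) on both sides of $k_n$ and letting $\varepsilon\to0$ yields $n\,d(n,k_n)\sim\gamma k_n$.

It follows that $iV_{i+1,k_{i+1}}/V_{i,k_i}$ equals $\gamma k_i(1+o(1))$ when $k_{i+1}=k_i+1$. When $k_{i+1}=k_i$, it equals

$$\frac{1-d(i,k_i)}{1-\sigma k_i/i}=\exp\{(\sigma-\gamma+o(1))k_i/i\}.$$

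The sum of $k_i/i$ over the indices $i<n$ of the second kind is asymptotic to $k_n/\gamma$. Multiplying, and now writing $k=k_n$, we obtain

$$\Gamma(n)V_{n,k}=k!\,\big(\gamma\,\mathrm e^{\sigma/\gamma-1}\big)^k\mathrm e^{o(k)}.$$

Let $\omega_r=(1-\sigma)_{r-1}/r!$, and note that $\omega_r\ge cr^{-2}$. For fixed $r_0$ and large $n$,

$$1\ge\mathbb P[K_n=k]=V_{n,k}\frac{n!}{k!}\sum_{n_1+\dots+n_k=n}\prod_j\omega_{n_j}\ge V_{n,k}\frac{n!}{k!}\,\frac c{n^2}\Big(\sum_{r\le r_0}\omega_r\Big)^{k-1}.$$

Take $k$–th roots, let $n\to\infty$ and then let $r_0\to\infty$. This gives $\gamma\,\mathrm e^{\sigma/\gamma-1}\sum_r\omega_r\le1$. The series diverges if $\sigma\le0$ and equals $1/\sigma$ otherwise. Thus $x=\sigma/\gamma$ is positive and satisfies $\mathrm e^{x-1}\le x$, which forces $x=1$. □

### A.3 Proof of Theorem 3

*Part* (i). Write $h(s)=s\rho(s)$ and $u=\mathrm e^v$, and define

$$H_r(v)=r\lambda_r(u)=E\,h(G_r/u),\qquad a_r=\frac{H_r'}{H_r}=r\Big(1-\frac{H_{r+1}}{H_r}\Big).$$

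Since $h$ is non–increasing, $H_{r+1}\le H_r$ and $0\le a_r\le r$. Differentiating the last expression gives $|a_r'|\le r(r+1)$. Note also that $H_1$ is the derivative of $v\mapsto\psi(\mathrm e^v)$.

Given a sample, let $V$ have density proportional to

$$\mathrm e^{-\psi(\mathrm e^v)}\prod_jH_{n_j}(v).\tag{14}$$

By (3), $n\hat D_n=EH_1(V)$, and species $j$ has predictive probability $\{n_j-Ea_{n_j}(V)\}/n$. The predictive probabilities sum to one, so

$$EH_1(V)=\sum_rM_r\,Ea_r(V).\tag{15}$$

Assume that the prior learns $\gamma$, and fix a population with $K_n\sim n^\gamma$.

*Step 1: $H_1(V)$ concentrates.* Let $\mathcal S_n$ be the spectrum, and let $\mathcal S_n^+$ be the spectrum with one singleton added. Let $\mathcal B_n$ be sets of spectra with $\mathsf P[\mathcal S_n\in\mathcal B_n]\to0$. Exchangeability, the Cauchy–Schwarz inequality and the bound $\mathsf EK_n^2\le\mathsf EK_n+(\mathsf EK_n)^2$ give

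$$\mathsf E\big[D_n\mathbb 1(\mathcal S_n^+\in\mathcal B_{n+1})\big]\le\frac{\mathsf E[K_{n+1}\mathbb 1(\mathcal S_{n+1}\in\mathcal B_{n+1})]}{n+1}=o(n^{\gamma-1}).$$

By (7), it follows that $\mathsf P[\mathcal S_n^+\in\mathcal B_{n+1}]\to0$. Hence the estimate $\hat D_n^+$ computed from $\mathcal S_n^+$ also satisfies $n\hat D_n^+/k\to\gamma$ in probability.

By (3), $EH_1(V)^2=n(n+1)\hat D_n\hat D_n^+$. Thus $\mathrm{Var}\,H_1(V)=o(k^2)$ in probability. We may therefore fix a deterministic spectrum for each $n$, and numbers $\varepsilon_n\to0$, such that

$$k\sim n^\gamma,\qquad M_r/k\to\pi_\gamma(r),\qquad EH_1(V)\sim\gamma k,\qquad P[V\in I_n]\to1,$$

where $I_n=\{v:|H_1(v)/(\gamma k)-1|\le\varepsilon_n\}$. In particular, $H_1(v)\to\infty$ as $v\to\infty$.

*Step 2: the value of $H_1$ determines the local shape.* We claim that

$$\frac{H_1(v_i)}{H_1(w_i)}\to1\quad\Longrightarrow\quad a_r(v_i+x)-a_r(w_i+x)\to0\ \text{ for all }r,x.\tag{16}$$

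If $v_i-w_i\to0$, this follows from the Lipschitz bound. By passing to subsequences, it remains to treat $\inf_i|v_i-w_i|>0$. The integral of the non–negative Lipschitz function $a_1$ between $v_i$ and $w_i$ tends to zero, so $a_1(v_i)\to0$ and $a_1(w_i)\to0$. It is then enough to show that $a_1(v_i)\to0$ implies $a_r(v_i+x)\to0$.

Write $h(s)=\mu((s,\infty))$ almost everywhere, for a measure $\mu$. Then

$$H_1(v)=\int(1-\mathrm e^{-us})\,\mu(\mathrm ds),\qquad H_r'(v)=\frac1{\Gamma(r)}\int(us)^r\mathrm e^{-us}\mu(\mathrm ds).$$

Given $\varepsilon>0$, there is $C_\varepsilon$ such that, for $x$ in a fixed compact set and all $y>0$,

$$(\mathrm e^xy)^r\exp(-\mathrm e^xy)\le C_\varepsilon\,y\mathrm e^{-y}+\varepsilon(1-\mathrm e^{-y}).$$

Hence $H_r'(v_i+x)\le\{C_\varepsilon a_1(v_i)+\varepsilon\}H_1(v_i)$, so $H_r'(v_i+x)=o(H_1(v_i))$ locally uniformly in $x$. This gives $H_1(v_i+x)\sim H_1(v_i)$. Since $H_{r+1}=H_r-H_r'/r$, induction gives $H_r(v_i+x)\sim H_1(v_i)$ for all $r$. Thus $a_r(v_i+x)\to0$, and (16) is proved.

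For large $w$, choose $n=n(w)$ with $\gamma k\sim H_1(w)$. By (16), $Ea_r(V)-a_r(w)\to0$. All terms in (15) are non–negative, so for every $r_0$

$$\limsup_{w\to\infty}\sum_{r\le r_0}\pi_\gamma(r)\,a_r(w)\le\gamma.\tag{17}$$

*Step 3: the functions $H_r$ are comparable.* Put $y=H_2/H_1=1-a_1$. With $r_0=2$, (17) reads $a_2\le2y/(1-\gamma)+o(1)$. Therefore

$$(\log y)'=a_2-a_1\le-1+\frac{3y}{1-\gamma}+o(1).$$

Let $\delta=(1-\gamma)/24$. If $y\le2\delta$ at some sufficiently large point, then $(\log y)'\le-1/2$ from that point on, and $y$ is integrable at infinity. The derivative of $\log\{\mathrm e^{-v}H_1(v)\}$ is $-y$, so $\mathrm e^{-v}H_1(v)$ would have a positive limit. This is impossible, since $\mathrm e^{-v}H_1(v)=\int\mathrm e^{-us}h(s)\,\mathrm ds\to0$. Hence $y>2\delta$ for all large $v$.

Splitting $H_2(v)=\int z\mathrm e^{-z}h(z/u)\,\mathrm dz$ at $z=\delta$ gives $H_2(v)\le\delta H_1(v)+h(\delta/u)$. Thus $h(\delta/u)\ge\delta H_1(v)$ for large $v$. Using $a_1\le1$, we find, whenever $v-\log r$ is large enough,

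$$H_r(v)\ge\tfrac12h(2r/u)\ge\tfrac14\delta^2H_1(v-\log r).$$

For the reverse bound, $P[G_r\le rx]\le(\mathrm ex)^r\le\mathrm ex$ when $x\le1/\mathrm e$. Hence $G_r/r$ stochastically dominates a uniform variable on $(0,1/\mathrm e)$, and

$$H_r(v)\le\int_0^1h\Big(\frac{rz}{\mathrm eu}\Big)\mathrm dz\le\mathrm e^2H_1(v-\log r).$$

Consequently, $\log H_r(v)=\log H_1(v)+O(1)$ as $v\to\infty$, for each fixed $r$. Moreover, there are constants $C_1$ and $v_1$ such that

$$\log H_r(v)-\log H_r(v-1)\le C_1\qquad\text{whenever }v-\log r\ge v_1.\tag{18}$$

*Step 4: identification of $\gamma$.* Let $\beta=\limsup_{v\to\infty}v^{-1}\log H_1(v)$. Since $H_1(v)\le\psi(\mathrm e^v)\le\psi(1)+vH_1(v)$ for $v>0$, this is the upper limit in the statement. Integrating (17) and letting $r_0\to\infty$ gives $\beta\le\gamma$.

Suppose that $\beta<\gamma$. Choose $\beta'>\beta$ and $\eta\in(0,1)$ with $\beta'<\gamma\mathrm e^{-\eta}$. Then choose $r_0$ so large that

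$$\Delta:=\eta(\gamma\mathrm e^{-\eta}-\beta')-C_1\sum_{r>r_0}\pi_\gamma(r)>0.$$

The function $F=\sum_{r\le r_0}\pi_\gamma(r)\log H_r$ satisfies $\limsup F(w)/w\le\beta$. There is therefore a sequence $w\to\infty$ along which $F(w)-F(w-\eta)\le\beta'\eta$. Take $n=n(w)$. Uniformly in $v\in I_n$, the following bounds hold.

* By (16), $F(v)-F(v-\eta)\le\beta'\eta+o(1)$.
* We have $v\ge(\gamma/\beta'+o(1))\log n$, so (18) applies to every $r\le n$.
* Since $a_1\le1$, we have $\psi(\mathrm e^v)-\psi(\mathrm e^{v-\eta})\ge\eta\,\mathrm e^{-\eta}H_1(v)$.

The logarithm of the ratio of (14) at $v$ to (14) at $v-\eta$ is thus at most $-(\Delta+o(1))k$. Integrating over $I_n$ gives $P[V\in I_n]\le\mathrm e^{-(\Delta+o(1))k}$, which contradicts Step 1. Hence $\beta=\gamma$.

*Part* (ii). Put $\Psi(v)=\psi(\mathrm e^v)$ and $\chi=\Psi'/\Psi$, where $\Psi'(v)=\lambda_1(\mathrm e^v)$. By (3),

$$Q_n=n\int\prod_r\mathrm{Poi}\big(M_r;\lambda_r(\mathrm e^v)\big)\,\mathrm dv.$$

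For large $n$ we have $M_1\ge1$. Extract the factor $\lambda_1/M_1$, and bound the remaining Poisson probability by that of the total count and the singleton count alone. This gives

$$Q_n\le n\int\mathrm{Poi}(k-1;\Psi)\,\mathrm{Bin}(M_1-1;k-1,\chi)\,\mathrm d\Psi.$$

The first factor is the $\mathrm{Ga}(k,1)$ density in $\Psi$. If no $v$ satisfied both $|\Psi(v)/k-1|\le\varepsilon$ and $|\chi(v)-\gamma|\le\varepsilon$, Chernoff bounds would give $Q_n\le n\mathrm e^{-ck}$. Under (8), there are therefore points $v_n\to\infty$ with $\Psi(v_n)\sim K_n$ and $\chi(v_n)\to\gamma$.

The function $\chi$ is non–negative and Lipschitz, since $\chi'=(\lambda_1-2\lambda_2)/\Psi-\chi^2$ is bounded. Its integral between $v_n$ and $v_{n+1}$ tends to zero. As $\gamma>0$, this forces $v_{n+1}-v_n\to0$, and so $\chi(v)\to\gamma$. □

### A.4 Proof of Theorem 4

Let $L_i$ be the number of tables at level $i$, so that $n=L_0\ge L_1\ge\dots\ge L_d=k$. Each level is of Gibbs type, and we denote its discovery probability by $d_i(L_{i-1},L_i)$. A new species appears exactly when a new table is opened at every level. Hence

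$$\frac{n\hat D_n}k=\mathbb E\Big[\prod_{i=1}^d\xi_i\,\Big|\,\boldsymbol X^{(n)}\Big],\qquad\xi_i=\frac{L_{i-1}}{L_i}\,d_i(L_{i-1},L_i).\tag{19}$$

At a Pitman–Yor level, $d_i=(\theta_i+\sigma_iL_i)/(\theta_i+L_{i-1})$, so $\xi_i=\sigma_i+O(1/k)$ uniformly. This proves (i).

At a generalized gamma level, the substitution $g=(u+\beta)^\sigma$ in (3) gives

$$V_{N,L}=\frac{\sigma^{L-1}\Gamma(L)}{\Gamma(N)}\,\mathrm e^{\beta^\sigma}E\big[(1-\beta G_L^{-1/\sigma})^{N-1};\,G_L>\beta^\sigma\big].\tag{20}$$

In particular $V_{N+1,L}\le V_{N,L}/N$, and the recursion for the weights yields $\xi_i\ge\sigma_i$. This proves the lower bound in (ii).

Now let $\gamma\ge\bar\sigma$. Let $\mathbb Q$ be the posterior law of the tables when every level is replaced by the normalized stable process with the same $\sigma_i$. At each generalized gamma level, attach a conditionally independent variable $W_i\sim\mathrm{Ga}(L_i,1)$. By (20), the actual posterior of the tables is obtained by weighting $\mathbb Q$ proportionally to $\omega z$, where

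$$z=\prod_i(1-\beta_iW_i^{-1/\sigma_i})^{L_{i-1}-1}\,\mathbb 1(W_i>\beta_i^{\sigma_i})\le1.$$

The factor $\omega\in[n^{-C},n^C]$ collects the ratios of Pitman–Yor weights to stable weights. Under this weighted law, (20) also shows that $\xi_i$ is at most the conditional mean of $\sigma_iW_i/L_i$ given the tables.

Put $s_i=\sigma_1\cdots\sigma_i$ and $e_i=\max\{\gamma,s_i\}$, with $e_0=1$. We use Theorem 12 of Pitman (1999). It shows that, under $\mathbb Q$ and for $1\le i<d$, the partition of the observations at level $i$ arises by splitting each species independently according to a Pitman–Yor partition with parameters $(s_i,-\bar\sigma)$. For $N$ items, the number of blocks of such a partition has mean $O(N^{s_i})$ and, divided by $N^{s_i}$, converges to a positive limit (Pitman, 2006, Section 3.3).

The largest frequency is of order $n$, and $L_i\ge k$. On the other hand, for $s\in(e_i,1]$,

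$$\mathsf E\sum_jn_j^{s_i}\le\sum_j(np_j)^s=O(n^s).$$

It follows that $\log L_i/\log n\to e_i$ for $0\le i\le d$, in probability under the data and $\mathbb Q$ jointly. Since $e_{i-1}\le e_i/\sigma_i$, we have $z\ge\exp(-n^{\gamma/2})$ with probability tending to one. Thus $E_{\mathbb Q}[\omega z]\ge\mathrm e^{-o(k)}$ with $\mathsf P$–probability tending to one.

Fix $\varepsilon>0$. The event that $W_i>(1+\varepsilon)L_i$ for some $i$ has $\mathbb Q$–probability at most $C\mathrm e^{-ck}$. By the Cauchy–Schwarz inequality, its contribution to the upper bound for (19) is at most $\mathrm e^{-ck/2+o(k)}$. Therefore $n\hat D_n/k\le(1+\varepsilon)^d\bar\sigma+o(1)$ with probability tending to one. □

### A.5 Proof of Theorem 5

*Step 1: the data.* For $0<s<\gamma$, Potter's bounds give

$$\mathsf E\sum_jn_j^s\le\sum_j\min\{np_j,(np_j)^s\}=\int_0^1N(x/n)\,\mathrm dx+s\int_1^\infty x^{s-1}N(x/n)\,\mathrm dx=O(N(1/n)).$$

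Multinomial counts are negatively associated, so $\sum_jn_j^{\gamma/3}$ has both mean and variance $O(N(1/n))$. This sum is non–decreasing in $n$. Chebyshev's inequality along $n=2^i$ therefore shows that, almost surely,

$$\sum_jn_j^{\gamma/3}=O(k).\tag{21}$$

Fix a data sequence that satisfies (6) and (21), and whose largest frequency, labelled $n_1$, satisfies $n_1\ge cn$. Almost every sequence has these properties. The rest of the proof is deterministic.

*Step 2: scales at which $\rho$ has the required shape.* Let $\alpha=\gamma/\sigma_0\in(0,1)$, $t_0=\arccos\sqrt\alpha$ and $v_i=(t_0+i\pi)^2$ for $i\ge1$. For every $x$,

$$A(v_i+x)-A(v_i)\to\alpha x.$$

Choose a small $\eta>0$ such that $\alpha/2\le\cos^2t\le(1+\alpha)/2$ whenever $t$ is within $\eta$ of $t_0+\pi\mathbb Z$. Consider any subinterval of $[0,\infty)$ with an endpoint at $v_i$. The points $y$ for which $\sqrt y$ is within $\eta$ of $t_0+\pi\mathbb Z$ fill at least a fraction $\eta/(2\pi)$ of it. Indeed, in the variable $t=\sqrt y$, each period starting from $\sqrt{v_i}$ begins with such a stretch of length $\eta$. The Jacobian $2t$ decreases to the left, and varies by at most a factor $2$ over each period to the right.

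Since $0\le A'\le1$, and $A'=1$ on the negative half–line, there is $\delta>0$ such that, for all $i$ and all $x\ge0$,

$$A(v_i+x)-A(v_i)\le(1-\delta)x,\qquad A(v_i-x)-A(v_i)\le-\delta x.$$

Dominated convergence now gives

$$\frac{\psi(z\mathrm e^{v_i})}{\mathrm e^{A(v_i)}}=\int_{\mathbb R}\big(1-\exp(-z\mathrm e^{-x})\big)\,\mathrm e^{A(v_i+x)-A(v_i)}\,\mathrm dx\to\frac{\Gamma(1-\alpha)}\alpha\,z^\alpha.\tag{22}$$

By monotonicity, the convergence is locally uniform in $z$.

Put $\zeta=(1-\gamma)/2$. Choose the $v_i$ nearest to $(2\gamma+\zeta)\log n$, and restrict the integral (5) to

$$v_i\le\log u\le v_i+1,\qquad k\le\psi_0(w)\le k+1.$$

Since $\psi_0(w)/w$ is non–increasing, this region has measure at least $\log(1+1/k)$ under $\mathrm du\,\mathrm dw/(uw)$. All estimates below are uniform on it.

As $v_{i+1}/v_i\to1$, we have $u=n^{2\gamma+\zeta+o(1)}$. Also $\psi(x)=x^{1/2+o(1)}$ as $x\to\infty$, because $A(x)=x/2+O(\sqrt x)$. With $q=\lceil n/k\rceil$, it follows that

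$$k=o(\psi(u)),\qquad\psi(u)=o(n),\qquad\psi(u/q)=o(k).\tag{23}$$

The function $h(s)=s\rho(s)$ is non–increasing and $sh(s)$ is non–decreasing. Hence

$$\lambda_r(u)=\frac{E\,h(G_r/u)}r\ge\frac{h(2r/u)}{2r}\ge\frac{h(1/u)}{4r^2}.$$

Together with (22), this gives

$$f_u(r)\ge cr^{-2}\qquad\text{for all }r\ge1.\tag{24}$$

*Step 3: the largest species absorbs the surplus tables.* We claim that

$$f_u^{*\ell}(n_1)\ge\mathrm e^{-o(k)}\qquad\text{uniformly in }1\le\ell\le\psi(u).\tag{25}$$

Let $Y_1,Y_2,\dots$ be iid from $f_u$. Taking $z=1/q$ in (2) gives

$$\psi(u)\,E\min\{1,Y_1/q\}\le2\psi(u/q)=o(k).$$

Therefore $Y_1,\dots,Y_{\ell-1}$ are all at most $q$ with probability $\mathrm e^{-o(k)}$. Conditionally on this event, their sum has mean $o(qk)=o(n)$, so it is smaller than $n_1$ with probability at least $1/2$. By (24), $Y_\ell$ makes up the exact difference with probability at least $cn^{-2}$. This proves (25).

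Fix $r_0$. In (5), retain only the vectors $\boldsymbol\ell$ such that

$$\ell_j=1\ \text{ whenever }j\ge2\text{ and }n_j>r_0,\qquad\ell_1=\lfloor\psi(u)\rfloor-\sum_{j\ge2}\ell_j.$$

The $\ell_j$ with $n_j\le r_0$ remain unrestricted. Since $\sum_{j\ge2}\ell_j\le r_0k$, (23) ensures that $1\le\ell_1\le n_1$ for large $n$.

For these vectors, Stirling's formula gives $\mathrm e^{-\psi(u)}\psi(u)^{|\boldsymbol\ell|}/\Gamma(|\boldsymbol\ell|)\ge1$. Regular variation of $\psi_0$ gives $1\le w\le n^C$, and the lower bound on $\rho_0$ then yields

$$\lambda_{0,\ell_1}(w)=w^{-1}E\rho_0(G_{\ell_1+1}/w)\ge n^{-C}.$$

With (25), the factors involving $\ell_1$ contribute at least $\mathrm e^{-o(k)}$, uniformly in $\ell_2,\dots,\ell_k$. The remaining sum factorizes over the species.

*Step 4: the other species.* A species of frequency $r\le r_0$ contributes

$$\Lambda_r=\sum_\ell\lambda_{0,\ell}(w)f_u^{*\ell}(r).$$

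Apply (2) at both levels, followed by (22) and the regular variation of $\psi_0$. For $z\in(0,1]$,

$$\sum_{r\ge1}\frac{\Lambda_r}{\psi_0(w)}\{1-(1-z)^r\}=\frac{\psi_0\big(w\,\psi(uz)/\psi(u)\big)}{\psi_0(w)}\to z^{\alpha\sigma_0}=z^\gamma.$$

Since $z^\gamma=\sum_r\pi_\gamma(r)\{1-(1-z)^r\}$, the continuity theorem for generating functions gives $\Lambda_r/k\to\pi_\gamma(r)$.

A species $j\ge2$ of frequency $r>r_0$ contributes

$$\lambda_{0,1}(w)f_u(r)\ge\Lambda_1f_u(r)\ge c_1kr^{-2},$$

where $c_1\in(0,1)$ does not depend on $r_0$. Collecting the bounds, and using $\mathrm e^{-\psi_0(w)}k^{k-1}=k!\,\mathrm e^{-o(k)}$, we obtain

$$Q_n\ge\mathrm e^{-o(k)}\Big\{\frac{k!}{\prod_rM_r!}\prod_{r\le r_0}\pi_\gamma(r)^{M_r}\Big\}\prod_{r>r_0}(c_1r^{-2})^{M_r}.$$

Since $\prod_{r>r_0}M_r!\le(\sum_{r>r_0}M_r)!$, the expression in braces is at least the multinomial probability of the counts $M_1,\dots,M_{r_0},\sum_{r>r_0}M_r$ under the corresponding cell probabilities of $\pi_\gamma$. By (6) and Stirling's formula, that probability is $\mathrm e^{-o(k)}$. Finally, (21) gives

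$$\limsup_{n\to\infty}\frac{\log(1/Q_n)}k\le C\sup_{r>r_0}\frac{\log(r^2/c_1)}{r^{\gamma/3}}.$$

Letting $r_0\to\infty$ proves (8). □
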